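# Uplink-Downlink Duality Within a Constant Gap for Multi-Antenna Broadcast Channels with Constant-Envelope Antennas

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper studies the Gaussian multi-antenna broadcast channel in which every antenna transmits at a fixed amplitude and only its phase carries information. The channel is fixed and known to all terminals, the messages are private, and the phases are unquantized. We show that uplink-downlink duality holds under this nonconvex constraint up to absolute constants, for every channel matrix, every signal-to-noise ratio, and any numbers of antennas and users. The sum capacity lies between two values of an explicit uplink minimax problem, evaluated at 1/124 and at π²/3 times the given powers. The entire capacity region is approximated by a dual multiple-access region with uncertain noise, in which each receive antenna keeps one real component of its signal. It exceeds this region by at most 6 bits, and falls short of it by at most 10 bits, per user antenna. Finally, to within 18 dB of power, the sum capacity equals the mean sum capacity of two complementary subarrays with linear amplifiers, for the best split of the array. The constants are not claimed to be optimal.**

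## I. Introduction

A base-station with $n$ antennas sends independent messages to $K$ users over the complex discrete-time channel

$$Y_k=H_kX+Z_k,\qquad k=1,\dots,K. \tag{1}$$

User $k$ has $m_k$ antennas and noise $Z_k\sim\mathcal{CN}(0,I)$. The matrices $H_k$ are fixed and known to all terminals. Stacked together, they form an $m\times n$ matrix $H$ with columns $h_1,\dots,h_n$.

Because each antenna is driven by a separate amplifier, Lan and Yu [1], [2] imposed the constraints $\mathbf E|X(i)|^2\le P_i$. They showed that the dual of this downlink is an uplink with uncertain noise. In Lagrangian form and for complex signals, their sum capacity is

$$C_{\rm av}(P)=\inf_Q\Big\{J(Q)+\sum_i q_iP_i\Big\}, \tag{2}$$

$$J(Q)=\max_\Sigma\Big\{\log\frac{|H^*\Sigma H+Q|}{|Q|}-\operatorname{tr}\Sigma\Big\}. \tag{3}$$

Here $Q=\operatorname{diag}(q_i)\succ0$ is the uplink noise covariance, and $\Sigma=\operatorname{diag}(\Sigma_1,\dots,\Sigma_K)\succeq0$ is the uplink input covariance. Gaussian inputs are optimal on the whole capacity region [3].

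A Gaussian input, however, needs a linear amplifier, whereas an amplifier is most efficient in saturation. A saturated amplifier imposes the *constant-envelope* constraint

$$|X(i)|^2=P_i\quad\text{in every channel use},\qquad i=1,\dots,n. \tag{4}$$

The same constraint describes a reflecting surface that modulates the phases of its elements. We write $\mathcal C_{\rm ce}$ for the capacity region under (4), and $C_{\rm ce}(P)$ for the sum capacity.

Wyner [4] treated one antenna. For one single-antenna user, Mohammed and Larsson [5] and Pan and Ma [6] analyzed the annulus of reachable signals. For several users, [7] gives precoders and achievable rates for large arrays. Cheng and Yu [8] found the degrees of freedom of phase-modulating surfaces for generic point-to-point and multiple-access channels. The bounds of [9] concern convex input sets, and their gap depends on the channel. Distributed decode-forward [10] comes within a constant of the cut-set bound, but leaves an optimization over all distributions on the $n$-dimensional torus. We know of no earlier evaluation of that optimization with a gap independent of $H$ and $n$, even for one multi-antenna user.

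Two effects must be captured together. First, an antenna supplies only one real dimension. With one user and two gains $a\gg b\gg1$, the reachable annulus has area $4\pi ab$, so (2) overestimates the capacity by about $\log(a/b)$. Second, the phases must be correlated. With $n$ equal gains, independent uniform phases lose about $\log n$ at high SNR.

This paper has three main results. First, the sum capacity is given, up to a constant power factor, by (2) with a noise price that becomes logarithmic above a threshold. Second, the entire region is given, up to a constant number of bits per user antenna, by a dual uplink with real-valued receivers. In both cases the dual solution determines a Gaussian precoder, whose output is dithered and hard-limited. Finally, we relate the sum capacity to that of two subarrays with linear amplifiers, and obtain the degrees-of-freedom region of every channel.

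The proofs adapt several known ideas. The sum-rate converse starts from the argument of Viswanath and Tse [11]. The code is Marton's [12], with auxiliary variables resembling those of [10]. Bounding entropy by the Jacobian of a monotone map follows Barthe [14], and related entropy comparisons appear in [15]. Those comparisons require marginals with densities in the plane, which (4) excludes. We control the Jacobian instead by combining Gurvits's polynomial method [16], [17] with an averaging argument of Barvinok [18].

Logarithms are natural unless bits are specified, and $\mathrm j=\sqrt{-1}$. We assume $P_i>0$. A zero column of $H$ affects none of the results (let its $q_i$ tend to zero), so we assume there is none.

We identify $\mathbb C^l$ with $\mathbb R^{2l}$ and write $\operatorname{Det}$ for the determinant of a real-linear map. Thus $\operatorname{Det}B=|B|^2$ for Hermitian $B$. For $a\in\mathbb C^l$, let $\langle a\rangle$ be the real rank-one map $v\mapsto a\operatorname{Re}(a^*v)$. Then $\langle a\rangle+\langle \mathrm ja\rangle=aa^*$.

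## II. Duality with Constant-Envelope Constraints

Define

$$\psi(t)=\min_{0<u\le1}\Big\{tu-\tfrac12\log u\Big\}=\begin{cases}t,&t\le\frac12,\\[2pt] \frac12\log(2et),&t\ge\frac12,\end{cases} \tag{5}$$

and replace the linear noise price in (2) by $\psi$:

$$\Gamma(P)=\inf_Q\Big\{J(Q)+\sum_i\psi(q_iP_i)\Big\}. \tag{6}$$

The minimax objective in (3) and (6) is concave in $\Sigma$. It is convex in the variables $\log q_i$. Indeed, $|I+Q^{-1}H^*\Sigma H|$ is a polynomial in the $1/q_i$ with nonnegative coefficients, and $t\psi'(t)=\min(t,\frac12)$ is nondecreasing.

*Theorem 1:* For every $H$ and $P$, the sum capacity of the channel (1) under the constraint (4) satisfies

$$\Gamma(P/124)\le C_{\rm ce}(P)\le\Gamma(\pi^2P/3). \tag{7}$$

The two bounds differ by at most $8.7\min(m,n/2)$ bits.

*Proof:* For $c\ge1$ we have $\psi(ct)\le\psi(t)+\frac12\log c$ and $J(Q/c)\le J(Q)+m\log c$. Taking $c=124\pi^2/3<408$ gives the last assertion. We prove (7) in three stages.

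**The converse.** Fix $Q$, let $\Sigma$ attain (3), and put $N=(Q+H^*\Sigma H)^{-1}$. The optimality conditions are

$$H_kNH_k^*\preceq I\ \text{ for all }k,\qquad \operatorname{tr}\Sigma=n-\operatorname{tr}(QN). \tag{8}$$

By the first condition, every user's output can be simulated from $Y_0=X+Z_0$, where $Z_0\sim\mathcal{CN}(0,N)$. The sum rate is therefore at most the supremum of $I(X;Y_0)$ over admissible inputs.

Let $\tilde X$ be side information generated from $X$ independently of $Z_0$. Let $\hat X$ be a function of $\tilde X$, and let $S_e$ be the second-moment matrix of $X-\hat X$. Then

$$I(X;Y_0\mid\tilde X)\le\log\frac{|N+S_e|}{|N|}\le\operatorname{tr}Q(N+S_e)-n-\log|QN|.$$

Together with (8), this gives

$$I(X;Y_0)\le I(X;\tilde X)+J(Q)+\sum_iq_i\,\mathbf E|X(i)-\hat X(i)|^2. \tag{9}$$

We obtain the side information by blurring the phases. For $0<u_i\le1$, let the $\phi_i$ be independent and uniform on $[-\pi\sqrt{u_i},\pi\sqrt{u_i}]$. Put $s_i=\mathbf Ee^{\mathrm j\phi_i}$, $\tilde X(i)=e^{\mathrm j\phi_i}X(i)$ and $\hat X(i)=s_i\tilde X(i)$. Entropy on the torus is at most $n\log2\pi$, and $1-s_i^2\le\mathbf E|e^{\mathrm j\phi_i}-1|^2\le\mathbf E\phi_i^2$. Hence

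$$I(X;\tilde X)\le-\tfrac12\sum_i\log u_i,\qquad \mathbf E|X(i)-\hat X(i)|^2=P_i(1-s_i^2)\le\frac{\pi^2}3P_iu_i. \tag{10}$$

Substituting in (9), and minimizing over $u$ and $Q$, proves the upper bound.

**The entropy of a hard-limited Gaussian vector.** The next three lemmas share the following setting. Let $B\succ0$ be an $l\times l$ Hermitian matrix, let $a_1,\dots,a_n\in\mathbb C^l$, and let $b>0$. Put

$$M=B+\sum_ia_ia_i^*,\qquad\tau_i=a_i^*M^{-1}a_i,\qquad\tau_0=l-\sum_{i=1}^n\tau_i=\operatorname{tr}(BM^{-1}).$$

Sums and products over $i$ run from $1$ to $n$. We assume that

$$\tau_i\le\tfrac12,\qquad i=1,\dots,n. \tag{11}$$

*Lemma 1:* Let $p(x)=|bB+\sum_ix_ia_ia_i^*|^2$ and $c_1,\dots,c_n>0$. Then

$$\prod_i(1+c_i\partial_i)\,p\,\Big|_{x=0}\ \ge\ |M|^2\,b^{2\tau_0}\prod_i(c_i/2)^{2\tau_i}. \tag{12}$$

*Proof:* By the Cauchy-Binet formula, $p$ is a polynomial in $(b,x)$ with nonnegative coefficients, of degree at most two in each $x_i$. Thus $\log p$ is convex in $(\log b,\log x)$. Its tangent plane at $b=x_1=\dots=x_n=1$ gives

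$$p(x)\ge|M|^2\,b^{2\tau_0}\prod_ix_i^{2\tau_i}\qquad\text{for }x>0. \tag{13}$$

The polynomial $p$ is real stable, meaning that it has no zero with all $\operatorname{Im}x_i>0$. Indeed, a null vector $v$ of the matrix at such a point would satisfy $a_i^*v=0$ for all $i$, and then $v^*Bv=0$. Real stability is preserved by $1+c\,\partial_i$ for real $c$. It is also preserved by fixing a variable at a real value, unless the result vanishes identically [19].

Put $p_n=p$ and $p_{i-1}=(1+c_i\partial_i)p_i|_{x_i=0}$. Fix positive $x_1,\dots,x_{i-1}$, and let $g(x)=p_i(x_1,\dots,x_{i-1},x)$. This polynomial has only real roots, nonnegative coefficients, degree at most two, and $g(0)>0$. With $\rho=g'(0)/g(0)$, it follows that $g(x)\le g(0)(1+\rho x/2)^2$ for $x\ge0$.

Let $y=c_i\rho$. Take $t=1$ if $y\le4$, and $t=4/y$ otherwise. In both cases $(1+yt/4)^2\le(1+y)t^{2\tau_i}$, where the second case uses (11). At $x=c_it/2$ we therefore have

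$$g(0)+c_ig'(0)=g(0)(1+y)\ge(c_i/2)^{2\tau_i}\,g(x)/x^{2\tau_i}.$$

Consequently

$$\inf_{x>0}\frac{p_{i-1}(x)}{\prod_{r<i}x_r^{2\tau_r}}\ \ge\ (c_i/2)^{2\tau_i}\inf_{x>0}\frac{p_i(x)}{\prod_{r\le i}x_r^{2\tau_r}}.$$

Iterating over $i$ and using (13) proves (12). □

*Lemma 2:* Let $\zeta_1,\dots,\zeta_n$ be independent complex random variables with $\log|\zeta_i|$ integrable. Suppose that $\mathbf E\log(\operatorname{Re}e^{-\mathrm j\alpha}\zeta_i)^2\ge\log c_i$ for all real $\alpha$. Then

$$\mathbf E\log\operatorname{Det}\Big(bB+\sum_i\langle\zeta_ia_i\rangle\Big)\ge2\log|M|+\tau_0\log b^2+\sum_i2\tau_i\log\frac{c_i}2. \tag{14}$$

*Proof:* Denote the determinant by $\delta(\zeta)$. Let the $\epsilon_i$ be independent and uniform on $\{\sqrt{2c_i},\,\mathrm j\sqrt{2c_i}\}$, and define

$$\delta_i(\zeta_1,\dots,\zeta_i)=\mathbf E_\epsilon\,\delta(\zeta_1,\dots,\zeta_i,\epsilon_{i+1},\dots,\epsilon_n).$$

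By the rank-one determinant formula, $\delta_i=\beta+\kappa(\zeta_i)$ when the other arguments are fixed. Here $\beta>0$, and $\kappa$ is a positive semidefinite quadratic form on $\mathbb R^2$. Also $\delta_{i-1}=\beta+c_i\operatorname{tr}\kappa$.

If $\kappa\ne0$, diagonalizing it and using concavity of the logarithm gives $\mathbf E\log\kappa(\zeta_i)\ge\log(c_i\operatorname{tr}\kappa)$. The function $s\mapsto\log(\beta+e^s)$ is convex and increasing, so $\mathbf E_{\zeta_i}\log\delta_i\ge\log\delta_{i-1}$. This is trivially true if $\kappa=0$. By induction, $\mathbf E\log\delta(\zeta)\ge\log\delta_0$.

For any real-linear map $A$,

$$\mathbf E\operatorname{Det}(A+\langle\epsilon_ia_i\rangle)=(1+c_i\partial_x)\operatorname{Det}(A+xa_ia_i^*)\big|_{x=0}.$$

Hence $\delta_0$ is the left side of (12), and Lemma 1 applies. □

For $\xi\sim\mathcal{CN}(0,v)$ with $v>0$, define the *dithered limiter*

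$$L(\xi)=\frac{\eta}{|\eta|},\qquad\eta=\xi+\sqrt v\,e^{\mathrm j\omega}. \tag{15}$$

Each antenna uses its own independent uniform phase $\omega$. The receivers need not know it.

*Lemma 3:* Let $V\in\mathbb C^l$ be centered circular Gaussian with nonsingular covariance. Let $(\xi^\circ,E^\circ)$ be centered circular Gaussian and independent of $V$. Suppose that $\xi_i=a_i^*V+\xi_i^\circ$ has variance $v_i>0$. For $\gamma_i>0$, put

$$U=\sum_i\sqrt{\gamma_i}\,a_iL(\xi_i)+bBV+E^\circ .$$

Then

$$h(U)\ge h(V)+2\log|M|+\tau_0\log b^2+\sum_i\tau_i\log\frac{\gamma_i}{124\,v_i}. \tag{16}$$

*Proof:* Condition on $(\xi^\circ,E^\circ,\omega)$. The map $V\mapsto U-E^\circ$ is then the real gradient of the strictly convex function $\sum_i\sqrt{\gamma_i}\,|\eta_i|+\frac b2V^*BV$. It is smooth and injective on the open set where all $\eta_i\ne0$, which almost surely has full measure. Its derivative is

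$$bB+\sum_i\langle\zeta_ia_i\rangle,\qquad\zeta_i=\mathrm j\gamma_i^{1/4}\eta_i|\eta_i|^{-3/2}.$$

Conditioning reduces entropy, so a change of variables gives

$$h(U)\ge h(V)+\mathbf E\log\operatorname{Det}\Big(bB+\sum_i\langle\zeta_ia_i\rangle\Big).$$

To bound this expectation, condition instead on $\xi$, which makes the $\zeta_i$ independent. Jensen's formula on the circle gives, for every $\alpha$,

$$\mathbf E_\omega\log(\operatorname{Re}e^{-\mathrm j\alpha}\eta_i)^2\ge\log\frac{v_i}4,\qquad\mathbf E_\omega\log|\eta_i|^2=\log\max(v_i,|\xi_i|^2).$$

Lemma 2 therefore applies with

$$c_i=\tfrac14\sqrt{\gamma_i/v_i}\,\max(1,|\xi_i|^2/v_i)^{-3/2}.$$

Finally, $\mathbf E\log\max(1,|\xi_i|^2/v_i)=\int_1^\infty t^{-1}e^{-t}dt<0.22$, and $64e^{0.66}<124$. Averaging (14) over $\xi$ proves (16). □

**Achievability.** We use Marton's inner bound [12], [13, Ch. 8] in its successive form, extended to continuous variables by the usual quantization. Let $X$ be admissible and jointly distributed with $U=(U_1,\dots,U_K)$, where $U$ has finite second moments and finite entropy. Then the rates

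$$R_k=\big[h(U_k\mid U_1,\dots,U_{k-1})-h(U_k\mid Y_k)\big]^+ \tag{17}$$

belong to the capacity region. We always use the bound $h(U_k|Y_k)\le h(U_k-Y_k)$.

By (8), the maximization in (3) can be restricted to $\operatorname{tr}\Sigma\le n$. Sion's minimax theorem then allows us to exchange it with the infimum in (6). Adding $\epsilon I$ to $\Sigma$ lowers the objective by at most $\epsilon m$. So it suffices to fix $\Sigma\succ0$ and to achieve the minimum of the objective over $Q$, using powers $124P$.

This minimum is attained, since the objective diverges when any $q_i$ tends to $0$ or $\infty$. At a minimizer, take $B=\Sigma^{-1}$, $a_i=h_i/\sqrt{q_i}$ and $b=1$. Stationarity gives $\tau_i=\min(q_iP_i,\frac12)$. Thus (11) holds, and

$$\psi(q_iP_i)=\tau_i+\tau_i\log(q_iP_i/\tau_i). \tag{18}$$

Choose

$$V\sim\mathcal{CN}(0,M^{-1}),\qquad X(i)=\sqrt{124P_i}\;L(a_i^*V),\qquad U=HX+\Sigma^{-1}V.$$

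Lemma 3, with $v_i=\tau_i$ and $\gamma_i=124q_iP_i$, gives

$$h(U)\ge m\log\pi e+\log|M|+\sum_i\tau_i\log(q_iP_i/\tau_i). \tag{19}$$

We have $U-Y=\Sigma^{-1}V-Z$. Bound the entropy of its $k$th block by the cross-entropy with $\mathcal{CN}(0,\Sigma_k^{-1})$. Since $\operatorname{tr}(\Sigma^{-1}M^{-1})=m-\sum_i\tau_i$, we obtain

$$\sum_kh(U_k-Y_k)\le m\log\pi e-\log|\Sigma|+\operatorname{tr}\Sigma-\sum_i\tau_i. \tag{20}$$

By (17)–(20), the sum rate is at least $\log|\Sigma M|-\operatorname{tr}\Sigma+\sum_i\psi(q_iP_i)$. This is the required value, because $|\Sigma M|=|H^*\Sigma H+Q|/|Q|$. Hence $C_{\rm ce}(124P)\ge\Gamma(P)$, which completes the proof of Theorem 1. □

The number $\tau_i$ is the share of a complex signal dimension carried by antenna $i$. The logarithmic price raises the uplink noise just enough to keep every share at or below one half.

## III. The Entire Capacity Region via Duality

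Consider the uplink in which antenna $i$ observes only

$$Y'(i)=\operatorname{Re}\Big\{e^{-\mathrm j\theta_i}\Big(\sum_kH_k^*X'_k+Z'\Big)(i)\Big\},\qquad Z'\sim\mathcal{CN}(0,Q). \tag{21}$$

The phases $\theta_i$ are uniform, independent across antennas and time, and known to the receiver. Intuitively, they select a random tangent line to each circle in (4).

For independent inputs $X'_k\sim\mathcal{CN}(0,\Sigma_k)$, the rate bound for a set $S$ of users is

$$f_S(\Sigma,Q)=\tfrac12\mathbf E\log\operatorname{Det}\Big(I+\sum_iq_i^{-1}\big\langle e^{\mathrm j\theta_i}\Sigma_S^{1/2}h_{S,i}\big\rangle\Big), \tag{22}$$

where the subscript $S$ restricts to the antennas of these users. Define

$$\mathcal D(Q)=\bigcup_{\operatorname{tr}\Sigma\le1}\Big\{R\ge0:\sum_{k\in S}R_k\le f_S(\Sigma,Q)\ \text{ for all }S\Big\},\qquad\mathcal D=\bigcap_{\sum_iq_iP_i=1}\mathcal D(Q).$$

The constraints on $\Sigma$ and $Q$ are those of [1].

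*Theorem 2:* Measure rates in bits per channel use. For every $H$ and $P$:

1) If $R\in\mathcal C_{\rm ce}$, then $\big((R_k-6m_k)^+\big)_k\in\mathcal D$.
2) If $R\in\mathcal D$, then $\big((R_k-10m_k)^+\big)_k\in\mathcal C_{\rm ce}$.

*Proof:* We return to nats. Absorb $\sqrt{P_i}$ into $h_i$ and $P_i$ into $q_i$, so that all $P_i=1$.

Fix positive weights $\mu_k$ with $\sum_km_k\mu_k=1$, and number the users by decreasing weight. Let $C(\mu)$ and $D(\mu,Q)$ be the maxima of $\sum_k\mu_kR_k$ over $\mathcal C_{\rm ce}$ and $\mathcal D(Q)$. Among matrices $Q$ of unit trace, we shall show that

$$C(\mu)\le D(\mu,Q)+6\log2\quad\text{for every }Q, \tag{23}$$

$$D(\mu,Q)\le C(\mu)+10\log2\quad\text{for some }Q. \tag{24}$$

These inequalities suffice. The sets $\mathcal C_{\rm ce}$ and $\mathcal D(Q)$ are compact, convex and closed under lowering rates, so they are determined by their nonnegatively weighted sum rates. For a fixed $R$, the resulting inequalities extend to zero weights by continuity. Positive parts are handled by giving zero weight to the coordinates that would become negative.

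Let $w_1\ge\dots\ge w_m$ list each $\mu_k$ exactly $m_k$ times. Put $w_{m+1}=0$ and $\Delta_l=w_l-w_{l+1}$, so that $\sum_ll\Delta_l=1$. We use only those indices $l$ with $\Delta_l>0$, which include $l=m$. The first $l$ receive antennas then make up a set $S_l$ of whole users. Let $W=\operatorname{diag}(w_r)$, let $W_l$ be its leading $l\times l$ block, and let the subscript $[l]$ select the first $l$ rows.

The multiple-access bounds (22) are monotone and submodular in $S$. The greedy rule for polymatroids [20] gives

$$D(\mu,Q)=\max_{\operatorname{tr}\Sigma\le1}\sum_l\Delta_lf_{S_l}(\Sigma,Q).$$

**A deterministic form of the dual.** For a positive vector $d$, define

$$F_l(d)=\min_{d'\ge d}\Big\{\log\big|I+W_lH_{[l]}\operatorname{diag}(d')^{-1}H_{[l]}^*\big|+\tfrac12\sum_i\log\frac{d_i'}{d_i}\Big\},\qquad F(d)=\sum_l\Delta_lF_l(d). \tag{25}$$

Let $d^{(l)}$ be a minimizer. Apply the notation of Section II with $B=W_l^{-1}$ and $a_i=h_{[l],i}/(d_i^{(l)})^{1/2}$, and denote the resulting quantities by $M_l$ and $\tau_i^{(l)}$. The optimality conditions are

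$$\tau_i^{(l)}\le\tfrac12,\quad\text{with equality on }T_l=\{i:d_i^{(l)}>d_i\}. \tag{26}$$

In particular,

$$F_l(d)=\log|W_lM_l|+\sum_i\tau_i^{(l)}\log(d_i^{(l)}/d_i). \tag{27}$$

From now on $d_i=2q_i$, so $\sum_id_i=2$. We claim that

$$F(d)-\log4\le D(\mu,Q)\le F(d)+1/e. \tag{28}$$

First take $\Sigma=W$. With $\zeta_i=(2d_i^{(l)}/d_i)^{1/2}e^{\mathrm j\theta_i}$, we have

$$f_{S_l}(W,Q)=\log|W_l|+\tfrac12\mathbf E\log\operatorname{Det}\Big(W_l^{-1}+\sum_i\langle\zeta_ia_i\rangle\Big).$$

Since $\mathbf E\log\cos^2\theta_i=-\log4$, Lemma 2 applies with $b=1$ and $c_i=d_i^{(l)}/(2d_i)$. By (27), $f_{S_l}(W,Q)\ge F_l(d)-l\log4$. This proves the left inequality in (28).

For the right inequality, note that the determinant is a polynomial in the $|\zeta_i|^2$ with nonnegative coefficients and degree at most one in each. Reducing every $|\zeta_i|^2$ to $2$ therefore divides it by at most $\prod_id_i^{(l)}/d_i$. Concavity of $\log\operatorname{Det}$, together with $2\,\mathbf E\langle e^{\mathrm j\theta_i}a_i\rangle=a_ia_i^*$, now gives $f_{S_l}(W,Q)\le F_l(d)$.

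Next take any admissible $\Sigma$, with eigenvalues $\sigma_1,\dots,\sigma_m$ listed user by user. Raise each $\sigma_r$ to $\max(\sigma_r,w_r)$ to obtain $\tilde\Sigma$. Then $\tilde\Sigma\succeq\Sigma$ and $\tilde\Sigma^{-1}\preceq W^{-1}$, so

$$f_{S_l}(\Sigma,Q)\le f_{S_l}(\tilde\Sigma,Q)\le f_{S_l}(W,Q)+\sum_{r\le l}\log^+(\sigma_r/w_r).$$

The weighted excess is $\sum_rw_r\log^+(\sigma_r/w_r)\le\operatorname{tr}\Sigma/e\le1/e$. This proves (28).

**The converse.** By the cut-set bound,

$$C(\mu)\le\sup_X\sum_l\Delta_lI(X;Y_{[l]}).$$

Fix $X$, and put $S_x=\mathbf EXX^*$ and $G=\operatorname{diag}(\pi^2d_i/3)$. The block diagonal matrix

$$\Lambda=\operatorname{diag}\big(G^{1/2}S_xG^{1/2},\,G,\,W\big)$$

has trace $1+4\pi^2/3$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues. We use this one matrix for every $l$.

For a given $l$, blur the phases as in (10), with $u_i=d_i/d_i^{(l)}$. Put $\Theta=\operatorname{diag}(1-s_i^2)$. The second-moment matrix of $X-\hat X$ is $\Theta S_x\Theta+\Theta(I-\Theta)$. That of $Y_{[l]}-H_{[l]}\hat X$ is therefore $A\Lambda A^*$, where

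$$A=\big[\,H_{[l]}\Theta G^{-1/2},\ \ H_{[l]}(\Theta-\Theta^2)^{1/2}G^{-1/2},\ \ W_l^{-1/2},\ \ 0\,\big].$$

By (10), $AA^*=H_{[l]}\Theta G^{-1}H_{[l]}^*+W_l^{-1}\preceq M_l$. Eigenvalue interlacing gives $|A\Lambda A^*|\le|M_l|\,\lambda_1\cdots\lambda_l$. Hence

$$I(X;Y_{[l]})\le I(X;\tilde X)+\log|A\Lambda A^*|\le F_l(d)+\sum_{r\le l}\log\frac{\lambda_r}{w_r}.$$

Summing with weights $\Delta_l$ and using concavity of the logarithm, we obtain

$$C(\mu)\le F(d)+\log(1+4\pi^2/3). \tag{29}$$

Since $4(1+4\pi^2/3)<2^6$, inequality (23) follows from (28).

**The worst noise.** Choose $d$ and the $d^{(l)}$ jointly to minimize the objective defining $F$, subject to $\sum_id_i=2$. A minimizer exists. Indeed, all terms are nonnegative, the bound $F_m(d)\ge\frac12\log(h_i^*Wh_i/d_i)$ keeps each $d_i$ away from zero, and the penalties keep the $d^{(l)}$ bounded.

Scaling $d_i$ and all the $d_i^{(l)}$ by a common factor leaves the penalties unchanged. Stationarity under these variations gives a multiplier $\nu\ge0$ with

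$$\sum_l\Delta_l\tau_i^{(l)}=\nu d_i,\qquad i=1,\dots,n. \tag{30}$$

We next show that the sets $T_l$ increase with $l$. Define

$$g_i^{(l)}(x)=2h_{[l],i}^*\big(W_l^{-1}+H_{[l]}\operatorname{diag}(x)^{-1}H_{[l]}^*\big)^{-1}h_{[l],i}.$$

Condition (26) says that $d_i^{(l)}=\max\{d_i,\,g_i^{(l)}(d^{(l)})\}$. The function $g_i^{(l)}$ is nondecreasing in $x$. It is also nondecreasing in $l$, by the Schur complement formula. When it is positive, $g_i^{(l)}(\rho x)<\rho\,g_i^{(l)}(x)$ for $\rho>1$.

Suppose that $l'<l$ and $\rho=\max_id_i^{(l')}/d_i^{(l)}>1$. At a maximizing index we have $d_i^{(l')}>d_i$, and so

$$d_i^{(l')}=g_i^{(l')}(d^{(l')})\le g_i^{(l)}(\rho d^{(l)})<\rho\, d_i^{(l)},$$

a contradiction. Thus $T_{l'}\subseteq T_l$. Moreover, $|T_l|\le2l$, by (26) and $\sum_i\tau_i^{(l)}\le l$.

**Achievability.** Consider the $(n+m)\times m$ matrix

$$\begin{bmatrix}\operatorname{diag}(d)^{-1/2}H^*\\ W^{-1/2}\end{bmatrix}. \tag{31}$$

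Let $\Pi_l$ be the orthogonal projection onto the span of its first $l$ columns and the coordinate vectors indexed by $T_l$. These subspaces are nested and have dimension at most $3l$. Hence

$$\Omega=\sum_l\Delta_l\Pi_l\quad\text{satisfies}\quad\operatorname{tr}\Omega\le3,\qquad\Omega\succeq w_l\Pi_l. \tag{32}$$

Since no column of $H$ is zero, $\Omega_{ii}>0$. Draw $(\xi,\xi')\sim\mathcal{CN}(0,\Omega)$, with $\xi\in\mathbb C^n$ and $\xi'\in\mathbb C^m$. With $b^2=1/186$, set

$$X(i)=L(\xi_i),\qquad U=HX+bW^{-1/2}\xi'. \tag{33}$$

Then

$$\sum_k\mu_kh(U_k-Y_k)\le\sum_rw_r\log\Big[\pi e\Big(1+\frac{b^2\,\Omega_{n+r,n+r}}{w_r}\Big)\Big]\le\log\pi e+3b^2. \tag{34}$$

To bound $h(U_{[l]})$, let $A_l$ consist of the first $l$ columns of (31), with $d$ replaced by $d^{(l)}$. Only the rows in $T_l$ change, so the columns of $A_l$ lie in the range of $\Pi_l$. Also $A_l^*A_l=M_l$. By (32), $\Omega\succeq w_lA_lM_l^{-1}A_l^*$.

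We can therefore represent $(\xi,\xi')$ as $A_lV$ plus an independent Gaussian vector, where $V\sim\mathcal{CN}(0,w_lM_l^{-1})$. The representation depends on $l$, but the distribution in (33) does not.

In this representation, $U_{[l]}$ has the form required by Lemma 3, with $\gamma_i=d_i^{(l)}$ and $v_i=\Omega_{ii}$. Using (27) and $124b^2=2/3$, we get

$$h(U_{[l]})\ge F_l(d)+l\log(\pi eb^2)-\sum_{r\le l}\log\frac{w_r}{w_l}-\sum_i\tau_i^{(l)}\log\frac{2\Omega_{ii}}{3d_i}. \tag{35}$$

Multiply by $\Delta_l$ and sum over $l$. The first subtracted term is at most

$$\sum_r\int_0^{w_r}\log(w_r/t)\,dt=1.$$

By (30) and (32), the second equals

$$\nu\sum_id_i\log\frac{2\Omega_{ii}}{3d_i}\le\nu\sum_i\Big(\tfrac23\Omega_{ii}-d_i\Big)\le0.$$

The chain rule gives $\sum_k\mu_kh(U_k|U_1,\dots,U_{k-1})=\sum_l\Delta_lh(U_{[l]})$. Thus (17), (34) and (35) yield

$$C(\mu)\ge F(d)-\log186-1-\tfrac3{186}. \tag{36}$$

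Finally, $\log186+1+\frac3{186}+\frac1e<6.62<10\log2$. Together with (28), this proves (24). □

The input for a given weight vector is obtained as follows:

1) *Minimize (25) over $\sum_id_i\le2$. This is a convex problem in the variables $\log d_i$ and $\log d_i^{(l)}$.*
2) *List the columns of (31) and the coordinate vectors of the sets $T_l$ in order of first appearance. A QR factorization, with dependent vectors dropped, gives $\Omega$.*
3) *Pass the Gaussian signal through the dithered limiters, and use Marton coding with the distribution (33).*

## IV. Extensions

We first express the cost of a constant envelope through linear amplifiers alone. For a set $T$ of antennas, let $C_{\rm av}(T;P)$ be the sum capacity under per-antenna average power constraints when only $T$ transmits. Put

$$C_{\rm half}(P)=\max_T\tfrac12\big[C_{\rm av}(T;P)+C_{\rm av}(T^c;P)\big].$$

*Theorem 3:* For every $H$ and $P$,

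$$C_{\rm half}(P/62)\le C_{\rm ce}(P)\le C_{\rm half}(53P).$$

*Proof:* By Theorem 1, it suffices to prove $\Gamma(P/16)\le C_{\rm half}(P)\le\Gamma(P/2)$.

For the upper bound, apply (9) to an input supported on $T$. For each $i\in T$, reveal $X(i)$ in independent Gaussian noise of variance $P_iu_i/(1-u_i)$, revealing nothing if $u_i=1$. This costs at most $-\log u_i$, and permits linear estimation with error at most $u_iP_i$. Minimizing over $u$ gives

$$C_{\rm av}(T;P)\le J(Q)+2\sum_{i\in T}\psi(q_iP_i/2).$$

Average the bounds for $T$ and $T^c$, and minimize over $Q$.

For the lower bound, take $\Sigma$, $Q$, $M$ and $V$ as in the achievability part of Theorem 1. Send $X(i)=\sqrt{16P_i/\tau_i}\;a_i^*V$ for $i\in T$, which has power $16P_i$. Then $U=HX+\Sigma^{-1}V=B_TV$, where

$$B_T=\Sigma^{-1}+\sum_{i\in T}2c_i\,a_ia_i^*,\qquad c_i=2\sqrt{q_iP_i/\tau_i}.$$

The mean of $h(U)$ over the two subarrays is $h(V)+\log(|B_T||B_{T^c}|)$.

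The determinant is affine in the coefficient of each $a_ia_i^*$. By the product rule, the average of $|B_T||B_{T^c}|$ over all $2^n$ sets $T$ is exactly the left side of (12), with $b=1$. Hence some $T$ satisfies

$$|B_T||B_{T^c}|\ge|M|^2\prod_i(q_iP_i/\tau_i)^{\tau_i}.$$

For this $T$, the mean of $h(U)$ satisfies (19), while (20) is unchanged. Thus $C_{\rm half}(16P)\ge\Gamma(P)$. □

The constant gap also determines the degrees of freedom exactly, with no genericity assumption on $H$.

*Corollary 1:* Fix $H$ and $P$, and use powers $\rho P$. As $\rho\to\infty$, the region $\mathcal C_{\rm ce}/\log\rho$ converges to the set of $x\ge0$ such that, for every set $S$ of users,

$$\sum_{k\in S}x_k\le r(S)=\min_{T\subseteq\{1,\dots,n\}}\Big\{\frac{|T|}2+\operatorname{rank}H_{S,T^c}\Big\}.$$

*Proof:* Replace $H$ by $\sqrt\rho\,H$. By (29) and (36), $C(\mu)=\min_dF(d)+O(1)$. The function $F$ is nonincreasing in each $d_i$. The minimum therefore lies between its values at $d_i\equiv2$ and $d_i\equiv2/n$, and it suffices to treat a fixed $d$.

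Put $d'_i=d_i\rho^{s_i}$ in (25). The Cauchy-Binet formula gives

$$\lim_{\rho\to\infty}\frac{F_l(d)}{\log\rho}=\min_{s\ge0}\Big\{\max_{A}\sum_{i\in A}(1-s_i)+\tfrac12\sum_is_i\Big\},$$

where $A$ ranges over the linearly independent sets of columns of $H_{[l]}$, including the empty set.

Let $T(t)=\{i:s_i>t\}$. The greedy rule shows that the inner maximum equals $\int_0^1\operatorname{rank}H_{S_l,T(t)^c}\,dt$. Also $\sum_is_i\ge\int_0^1|T(t)|\,dt$. The limit is thus at least $r(S_l)$, and an indicator vector $s$ attains this value.

By the comparison of $F_l$ and $f_{S_l}$ in Section III, $r(S)$ is also the limit of $f_S/\log\rho$ for fixed positive definite $\Sigma$ and $Q$. It is therefore monotone and submodular. The stated region consequently has weighted sum rate $\sum_l\Delta_lr(S_l)$, which is the limit of $C(\mu)/\log\rho$. □

Finally, suppose that each amplifier tolerates a range of envelopes $\alpha_i\le|X(i)|\le\beta_i$. This annulus is the Minkowski sum of two circles, of radii $(\beta_i+\alpha_i)/2$ and $(\beta_i-\alpha_i)/2$. The channel is therefore exactly a constant-envelope channel in which $h_i$ appears twice, with any circle of zero radius omitted. The power factors in Theorems 1 and 3 and the gaps in Theorem 2 do not depend on $n$, so they apply unchanged to the enlarged matrix.

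## V. Conclusion

Uplink-downlink duality extends, up to absolute constants, from per-antenna average power constraints to constant-envelope antennas. For the sum capacity, the linear price of the uplink noise is replaced by a price that becomes logarithmic. For the entire region, each uplink antenna keeps one real component of its signal. In both cases, a dithered and hard-limited Gaussian precoder attains the dual value within the stated constants.

The constants are large, and the additive bound of Theorem 2 is informative only at high rates. This paper does not determine the best constants, give a power-factor bound for the entire region, or treat finite phase alphabets.
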